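# Tight Optimistic Estimates by Clearing Denominators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exhaustive subgroup discovery depends on optimistic estimates, which bound the quality of all refinements of a subgroup. Grosskreutz, Rüping and Wrobel proved that for the Split, Gini and Pearson χ² quality functions, and for every quality function that is convex in the class counts, a tight estimate is obtained by keeping or discarding each class as a whole. Their proof establishes the convexity of the three named functions, by a Hessian calculation and by a result of Breiman on decision trees. We show that this step is unnecessary. Once denominators are cleared, the inequality to be proved is quadratic in each class count, and it holds because an upward parabola is largest at an end of an interval. One short argument, with no derivatives and no imported theorem, covers all cases. For the three named functions it also justifies the known family of cheaper estimates.

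## 1 Introduction

In subgroup discovery [Klö96, Wro97] one looks for describable parts of a database that are large and have an unusual class distribution. Refining a description can raise or lower its quality. A search may therefore abandon a branch only if it has an upper bound on all qualities in that branch. Such a bound is called an *optimistic estimate*.

Grosskreutz, Rüping and Wrobel [GRW08] defined when an estimate is *tight*. Their main result, Lemma 2 of that paper, gives a tight estimate for Split, Gini, Pearson's χ² and any quality function that is convex in the class counts. With $c$ classes, it suffices to inspect the at most $2^c$ subsets of the subgroup that consist of whole classes.

Their proof maximizes a convex function over a box, and nearly all the work lies in showing that the three named functions are convex. For Split and χ², a $c\times c$ Hessian is computed and factored. Gini needs a second argument: it is rewritten as a decrease in impurity, and a concavity result of Breiman [Bre96] is transferred by a change of variables.

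Here we avoid the question of whether these functions are convex. Each is a quotient $A/D$, and it has to be compared with only one number, the proposed estimate $M$. We therefore consider $A-MD$, a standard device of fractional programming [Din67]. As it stands, this expression is a sum of squares plus a linear term, so no calculation remains.

This note provides (i) a single elementary proof of the theorem, for the three named functions and the convex case, (ii) a proof by the same argument of the cheaper estimates in [GRW08] for Split, Gini and χ², and (iii) a closed form of the tight estimate for χ², analogous to a result of Nijssen and Kok [NK06]. Only (i) is needed for the theorem.

Section 2 fixes the notation, Section 3 contains the proofs, and Section 4 compares them with earlier work.

## 2 Preliminaries

### 2.1 Subgroups and Quality Functions

Fix a database of $N$ rows, each belonging to one of $c$ classes. Let $p_{0i}>0$ be the fraction of rows in class $i$. A *subgroup* is the set of rows that satisfy a conjunction of conditions. A *refinement* adds conditions, and so selects a subset of the subgroup.

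A set of rows has a *count vector* $\boldsymbol m=(m_1,\dots,m_c)$, where $m_i$ is its number of rows of class $i$. Throughout, $n=m_1+\dots+m_c$ denotes its size, a linear function of $\boldsymbol m$. If $n>0$, its class distribution is $p_i=m_i/n$. With the database fixed, we regard a *quality function* as a real function $q(\boldsymbol m)$.

We call $q$ a *quadratic ratio* if $q=A/D$, where

$$
A(\boldsymbol m)=\sum_{i=1}^c w_i\,(m_i-np_{0i})^2,\qquad D(\boldsymbol m)=n\quad\text{or}\quad D(\boldsymbol m)=n(N-n),
$$

with constant weights $w_i\ge0$. Substituting $p_i=m_i/n$ puts the three multi-class functions of [GRW08] in this form.

**Table 1.** The multi-class quality functions as quadratic ratios

| Name | Definition | $w_i$ | $D$ |
|---|---|---|---|
| Split | $n\sum_i(p_i-p_{0i})^2$ | $1$ | $n$ |
| Gini | $\frac{n}{N-n}\sum_i(p_i-p_{0i})^2$ | $1$ | $n(N-n)$ |
| Pearson's χ² | $n\sum_i(p_i-p_{0i})^2/p_{0i}$ | $1/p_{0i}$ | $n$ |

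The denominator can vanish only for the empty set or the whole database. In both cases $A=0$ as well. Where $D=0$, we set $q=0$.

We call a function of $\boldsymbol m$ *separately convex* if it is convex in each count when the other counts are fixed. Every function that is convex in $\boldsymbol m$ has this property.

### 2.2 Optimistic Estimates and Tightness

Consider a subgroup with count vector $\boldsymbol a$. The count vectors of its subsets form the *box*

$$
B(\boldsymbol a)=\{0,1,\dots,a_1\}\times\dots\times\{0,1,\dots,a_c\}.
$$

The subsets that keep or discard each class as a whole give the *corners*

$$
V(\boldsymbol a)=\{0,a_1\}\times\dots\times\{0,a_c\}.
$$

**Definition 1** ([Wro97, GRW08]). *A function $oe$ is an* optimistic estimate *for $q$ if, for every subgroup with counts $\boldsymbol a$, no refinement has quality above $oe(\boldsymbol a)$. It is* tight *if, in addition, the subgroup always has a subset of quality exactly $oe(\boldsymbol a)$.*

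The subset that witnesses tightness need not have a description.

## 3 Tight Optimistic Estimates

We first prove the main theorem. We then evaluate the estimate in two special cases, and finally treat its approximations.

### 3.1 The Tight Estimate for Multi-class Quality Functions

**Theorem 1.** *Let $q$ be a quadratic ratio (in particular Split, Gini or Pearson's χ²), or let $q$ be separately convex (in particular, convex in $\boldsymbol m$). Then*

$$
oe_q^*(\boldsymbol a)=\max_{\boldsymbol v\in V(\boldsymbol a)}q(\boldsymbol v)
$$

*is a tight optimistic estimate for $q$.*

*Proof.* Let $M=oe_q^*(\boldsymbol a)$. Every corner belongs to a subset of the subgroup, so the value $M$ is attained. It remains to show that $q\le M$ on $B(\boldsymbol a)$.

If $q$ is a quadratic ratio, then $M\ge0$, and we put $F=A-MD$. Thus $F$ is

$$
\sum_i w_i(m_i-np_{0i})^2-Mn
\qquad\text{or}\qquad
\sum_i w_i(m_i-np_{0i})^2+Mn^2-MNn. \tag{1}
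$$

Otherwise we put $F=q-M$. In both cases $F$ is separately convex: in (1), every term is either linear or a nonnegative multiple of the square of a linear function. In both cases, moreover,

$$
F(\boldsymbol m)\le0\iff q(\boldsymbol m)\le M. \tag{2}
$$

(Where $D=0$, both sides hold, because $F=q=0$.)

Now take any $\boldsymbol m\in B(\boldsymbol a)$. A convex function of one variable is largest at an end of an interval, so we can replace $m_1$ by one of $0$ and $a_1$ without decreasing $F$. Doing the same for $m_2,\dots,m_c$ in turn leads to a corner $\boldsymbol v$. Since $q(\boldsymbol v)\le M$, we have $F(\boldsymbol m)\le F(\boldsymbol v)\le0$. By (2), $q(\boldsymbol m)\le M$. □

**Remarks on the Statement.** The general clause of Lemma 2 in [GRW08] refers to convexity in "$\boldsymbol p$ resp. $\boldsymbol m$". The hypothesis used in its proof is convexity in $\boldsymbol m$, which Theorem 1 covers. Convexity in $\boldsymbol p$ for each fixed $n$ would not be enough. For example, $q=n(N-n)$ is constant in $\boldsymbol p$. For $N=4$ and $\boldsymbol a=(3,1)$ its largest corner value is 3, while any two rows have quality 4.

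It is also noted in [GRW08] that the zero corner can be skipped. For a quadratic ratio and a nonempty subgroup, this follows from $q\ge0=q(\boldsymbol 0)$. For an arbitrary convex function the zero corner must be kept, as $q=-n$ with $\boldsymbol a=(2,2)$ shows.

**An Example.** Take Split on the prescription data of [GRW08], where $\boldsymbol p_0=(\frac16,\frac12,\frac13)$ and the urban subgroup has $\boldsymbol a=(1,2,0)$. The nonzero corners $(1,0,0)$, $(0,2,0)$ and $(1,2,0)$ have qualities $\frac{19}{18}$, $\frac79$ and $\frac12$, so $M=\frac{19}{18}$. Along the edge $\boldsymbol m=(1,t,0)$ we get $F=t(7t-29)/18$. This parabola opens upward and is nonpositive at $t=0$ and $t=2$, hence also between them.

### 3.2 Closed Forms for Piatetsky-Shapiro and Pearson's χ²

The two-class Piatetsky-Shapiro function is linear in the counts:

$$
n(p_1-p_{01})=(1-p_{01})m_1-p_{01}m_2 .
$$

Its maximum on the box is $a_1(1-p_{01})$, attained at $(a_1,0)$. This is the tight estimate in Lemma 1 of [GRW08].

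For Pearson's χ², too, a single class is always optimal, so the tight estimate takes only $O(c)$ arithmetic operations. Nijssen and Kok [NK06] obtained a linear-time pruning test of this kind for the multi-class χ² correlation measure. For the function in Table 1 there is a direct proof.

**Lemma 1.** *For Pearson's χ², $\;oe_q^*(\boldsymbol a)=\max_j a_j\,(1/p_{0j}-1)$.*

*Proof.* Given a nonzero $\boldsymbol m\in B(\boldsymbol a)$, choose $j$ to maximize $m_j/p_{0j}$. Expand the squares, bound a weighted average by its largest entry, and use $n\ge m_j$:

$$
q(\boldsymbol m)=\sum_i\frac{m_i}{n}\cdot\frac{m_i}{p_{0i}}-n\;\le\;\frac{m_j}{p_{0j}}-m_j\;\le\;a_j\Big(\frac1{p_{0j}}-1\Big).
$$

For each $j$, the right-hand side is nonnegative and is the quality of the corner that keeps only class $j$. □

### 3.3 The Family of Approximate Estimates

To avoid inspecting $2^c$ corners, [GRW08] also introduces estimates $oe_q^d$ that handle $d$ classes at a time. Let $q$ be a quadratic ratio. Divide the classes into consecutive blocks $J$ of size $d$, the last of which may be smaller. Let $q_J$ be the quadratic ratio obtained by setting all weights outside $J$ to zero, so that $q=\sum_Jq_J$. Let $V_J(\boldsymbol a)$ consist of the corners at which the classes outside $J$ are all kept or all discarded. In this notation, Equation 3 of [GRW08] reads

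$$
oe_q^d(\boldsymbol a)=\sum_J\;\max_{\boldsymbol v\in V_J(\boldsymbol a)}q_J(\boldsymbol v).
$$

**Lemma 2.** *For every quadratic ratio $q$ and every integer $d\ge1$,*

$$
oe_q^d(\boldsymbol a)=\sum_J\;\max_{\boldsymbol m\in B(\boldsymbol a)}q_J(\boldsymbol m). \tag{3}
$$

*Consequently $oe_q^d$ is an optimistic estimate, and $oe_q^{2d}\le oe_q^d$. The estimate $oe_q^d$ is tight if $d\ge c$ or $c=2$.*

*Proof.* Fix $J$, let $M$ be the maximum of $q_J$ on $V_J(\boldsymbol a)$, and form $F$ for $q_J$ as in (1). It depends only on the counts $m_i$ with $i\in J$ and on $t=\sum_{i\notin J}m_i$. Its terms are again linear functions or nonnegative multiples of squares of linear functions of these variables. So we can move each of the variables to an end of its range without decreasing $F$. The two ends of the range of $t$ correspond to discarding and to keeping all classes outside $J$. We therefore arrive in $V_J(\boldsymbol a)$, where $F\le0$. By (2), $q_J\le M$ on the whole box, which proves (3).

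The maximum of a sum is at most the sum of the maxima. Hence (3) bounds $q$ on the box, and merging blocks cannot increase the bound. This gives the first two consequences.

If $d\ge c$, there is only one block, and (3) is the maximum of $q$. If $c=2$ and $d=1$, then $m_1-np_{01}=-(m_2-np_{02})$. Thus $q_{\{1\}}$ and $q_{\{2\}}$ are nonnegative multiples of the same function, and one subset maximizes both. □

## 4 Summary and Discussion

The tight estimate of [GRW08] follows from the form of (1) and the endpoint property of convex functions of one variable. The Hessian, its factorization, the impurity form of Gini and Breiman's result all drop out. The only difference left between Gini and the other two functions is the term $Mn^2$. Allowing zero weights also handles the partial sums needed for $oe_q^d$. This matters for Gini, because the appendix of [GRW08] proves convexity of the full sum, whereas the proof for $oe_q^d$ uses convexity of the individual summands.

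Corner bounds predate [GRW08]. Breiman [Bre96] used concavity to determine the best way of distributing classes between the two children of a tree node. Morishita and Sese [MS00] used the convexity of statistical measures such as χ² to prune itemset lattices. Nijssen and Kok [NK06] studied the set on which multi-class χ² exceeds a threshold, which is the viewpoint closest to ours. That the two-class χ² statistic has elliptical level curves is familiar from this literature.

Our tools are classical as well. The passage from $A/D$ to $A-MD$ underlies Dinkelbach's method [Din67]. It is also the usual way to see that a nonnegative convex function divided by a positive concave function is quasiconvex [BV04, Section 3.4]. Moving one coordinate at a time is the standard way to reach a corner of a box. Our contribution is the observation that these two steps prove the whole theorem and the validity of its approximations.

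One could instead shorten the original proof while keeping its plan. The three functions can be shown to be convex from the convexity of $x^2/y$ for $y>0$ [BV04, Section 3.1.5], using partial fractions for Gini. Alternatively, one can apply Bector's theorem that the square of a nonnegative convex function divided by a positive concave function is convex [Bec68]. Both routes need a convexity theorem for quotients and an extension to the points where the denominator vanishes, and both must still finish with the corner argument. The proof in Section 3.1 needs only that last step. It does not show that the three quality functions are convex, a property that neither the tight estimate nor its approximations require.
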